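\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bv}{{\bf v}}
\newcommand{\be}{{\bf e}}
\newcommand{\wa}{\widetilde{a}}
\newcommand{\wA}{\widetilde{A}}

\begin{document}

\title{Le Chatelier principle in replicator dynamics:\\
a direct proof of the criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allahverdyan and Galstyan characterized the interior perturbations of an
interior Nash equilibrium for which the replicator equation obeys the Le
Chatelier principle. The pay-off matrix must split into a mutualistic
part of a specific type and a part that has both the equilibrium and the
perturbed state as Nash equilibria. Their proof rests on the
Ruch--Schranner--Seligman theorem on relative majorization. We give a
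short, self-contained proof. The losses and the gains of the groups are
laid out along one segment, and their overlaps give the mutualistic part
by an explicit formula. No induction, duality or majorization theorem is
needed. We also recover the criterion for the weak principle when the
ratios of perturbed to equilibrium frequencies are distinct, and the
local criterion for the linearized dynamics. Finally, we obtain the local
criterion for the non-linear dynamics near an isolated equilibrium, and
the global criterion for any number of groups.
\end{abstract}

\maketitle

\section{Introduction}

{\it A perturbed equilibrium should react at once, and the reaction
should move weight from the over-represented groups to the
under-represented ones.} This is the sense that Allahverdyan and Galstyan
\cite{ag} gave to the Le Chatelier principle in population dynamics. The
requirement concerns short times, whereas asymptotic stability allows a
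perturbation to grow before it decays.

The main theorem of Ref.~\cite{ag} is a necessary and sufficient
condition for the principle in replicator dynamics \cite{hs}. It says
that the pay-off matrix contains a hidden mutualistic game, which
generates the same instantaneous motion. The difficult half is
necessity, because this game has to be found. In Ref.~\cite{ag} it is
obtained from the theorem of Ruch, Schranner and Seligman \cite{rss}: if
$\bx$ majorizes $\by$ relative to $\bp$, then some stochastic matrix
fixes $\bp$ and sends $\bx$ to $\by$. Later constructive proofs of that
theorem \cite{shiraishi}, and of its version for equally ordered vectors
\cite{perry,hack}, build the matrix recursively.

Our aim is to remove this theorem from the argument. The criterion
concerns one velocity at one point, and velocities add. Hence all the
required transfers between groups can be made simultaneously, and their
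sizes can be written down.

Throughout, the equilibrium and the perturbed state have strictly
positive components. We prove the following. {\it i)} The criterion of
Ref.~\cite{ag} holds for any number $n\geq2$ of groups, with no
stability or genericity assumption. The hidden game is explicit, and its
transition rates obey detailed balance. {\it ii)} The criterion of
Ref.~\cite{ag} for the weak principle holds if the ratios of perturbed to
equilibrium frequencies are distinct. It can fail otherwise. {\it iii)}
The local criterion of Ref.~\cite{ag} holds for the linearized dynamics.
For the non-linear dynamics near an isolated equilibrium its inequalities
must be strict. {\it iv)} The global criterion, given in Ref.~\cite{ag}
for $n=3$, extends to all $n$.

Section \ref{lc} recalls the principle, and section \ref{rep} translates
pay-offs into transition rates. Section \ref{given} proves the main
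theorem; the rest of section \ref{crit} derives its consequences. The
last section compares the proof with earlier work and gives the sources
of its ingredients.

\section{Le Chatelier principle}
\label{lc}

\subsection{Formulation}

Let $\bp>0$ and $\bx>0$ be probability vectors, the equilibrium and the
perturbed state. Let $\bv=\dot{\bx}$ be the velocity at $\bx$, so that
$\sum_kv_k=0$. Put $r_k=x_k/p_k$ and number the groups so that
\begin{gather}
r_1\geq r_2\geq\ldots\geq r_n, \label{order}\\
v_i/p_i\geq v_j/p_j\quad\text{if } i<j \text{ and } r_i=r_j. \label{ties}
\end{gather}
These conditions say that the same numbering orders the ratios of $\bx$
and of $\bx+\epsilon\bv$ for small $\epsilon>0$, as required in
Ref.~\cite{ag}. The Le Chatelier principle holds at $\bx$ if
\begin{equation}
S_m\equiv{\sum}_{k=1}^m v_k\leq0,\qquad 1\leq m\leq n. \label{LC}
\end{equation}
This is the differential form used in Ref.~\cite{ag}. The forms involving
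convex functions or finite times are treated in section \ref{convex}.

The perturbation is called amplified if $S_m\geq0$ for all $m$. The weak
principle holds at $\bx$ if the perturbation is not
amplified.\footnote{The freedom left by (\ref{order}, \ref{ties}) affects
neither definition. Within a block of groups having equal $r_k$ and equal
$v_k/p_k$, all $v_k$ have the same sign. Hence $S_m$ is monotone across
the block, and only its end values matter.}

\subsection{Linear master equation}

We call a matrix $W$ a {\it $\bp$-generator} if
\begin{equation}
W_{ik}\geq0~~(i\neq k),\quad {\sum}_iW_{ik}=0,\quad W\bp=0. \label{gen}
\end{equation}
Thus $\dot{\by}=W\by$ is a linear master equation with the stationary
state $\bp$. The simplest example is an exchange between two groups
$i\neq j$. It is the matrix $T^{ij}$ defined by
\begin{equation}
T^{ij}\by=\Big(\frac{y_i}{p_i}-\frac{y_j}{p_j}\Big)(\be_j-\be_i),
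\label{T}
\end{equation}
where $\be_k$ are the coordinate vectors. Its only non-zero off-diagonal
entries are $1/p_i$ at position $(j,i)$ and $1/p_j$ at position $(i,j)$.
Any non-negative combination $W$ of such matrices is a $\bp$-generator
obeying detailed balance, $W_{ik}p_k=W_{ki}p_i$.

\section{Replicator dynamics}
\label{rep}

\subsection{Equations of motion}

All pay-off matrices have zero diagonal. This is no restriction, since
adding a constant to a column does not change the dynamics. For a pay-off
matrix $B=\{b_{ik}\}$ define
\begin{equation}
(V_B[\bx])_{ik}=x_i\Big(b_{ik}-{\sum}_lx_lb_{lk}\Big). \label{V}
\end{equation}
The replicator equation with pay-offs $A=\{a_{ik}\}$ is
\begin{equation}
\dot{\bx}=\bv=V_A[\bx]\,\bx. \label{repl}
\end{equation}
A probability vector $\bq>0$ is a Nash equilibrium of $B$ exactly when
all components of $B\bq$ are equal. We assume that $\bp$ is a Nash
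equilibrium of $A$.

\subsection{Pay-offs and transition rates}

Fix $\bx>0$ and write $V_B$ for $V_B[\bx]$. The map $B\mapsto V_B$ is
linear, and the columns of $V_B$ sum to zero. Since
$(V_B\bq)_i=x_i[(B\bq)_i-\bx^{\rm T}B\bq]$, for a probability vector
$\bq>0$ we have
\begin{equation}
\bq\text{ is a Nash equilibrium of }B\iff V_B\bq=0. \label{nash}
\end{equation}
Moreover, every matrix $W$ with zero column sums equals $V_{\wA}$ for the
pay-offs
\begin{equation}
\wa_{ik}=\frac{W_{ik}}{x_i}-\frac{W_{kk}}{x_k}, \label{inv}
\end{equation}
because $\sum_lx_l\wa_{lk}=-W_{kk}/x_k$.

\section{Criteria of the principle}
\label{crit}

\subsection{A given perturbation}
\label{given}

Suppose first that $\bv=W\bx$ for a $\bp$-generator $W$. Then
$\bv=W(\bx-r_m\bp)$, so
\begin{equation}
S_m={\sum}_{k=1}^n\Big({\sum}_{i\leq m}W_{ik}\Big)\,p_k\,(r_k-r_m).
\label{suff}
\end{equation}
For $k>m$ the inner sum is non-negative and $r_k\leq r_m$. For $k\leq m$
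the inner sum equals $-\sum_{i>m}W_{ik}\leq0$ and $r_k\geq r_m$. Every
term is therefore non-positive, and (\ref{LC}) holds.

Suppose now that (\ref{LC}) holds. Put $v_k^{\pm}=\max(\pm v_k,0)$ and
define the accumulated losses and gains
\[
L_m={\sum}_{k\leq m}v_k^-,\qquad G_m={\sum}_{k\leq m}v_k^+,
\]
with $L_0=G_0=0$. Then $G_m\leq L_m$ and $G_n=L_n$. The intervals
$(L_{i-1},L_i]$ and the intervals $(G_{j-1},G_j]$ form two partitions of
the same segment. Let
\begin{equation}
J_{ij}=\text{length of }(L_{i-1},L_i]\cap(G_{j-1},G_j]. \label{J}
\end{equation}
Then $\sum_jJ_{ij}=v_i^-$ and $\sum_iJ_{ij}=v_j^+$, that is,
\begin{equation}
\bv={\sum}_{i,j}J_{ij}\,(\be_j-\be_i). \label{flux}
\end{equation}
If $J_{ij}>0$, then $v_i<0<v_j$ and $L_{i-1}<G_j\leq L_j$. Hence $i<j$
and $r_i\geq r_j$. Equality $r_i=r_j$ would contradict (\ref{ties}), so
$r_i>r_j$. We can therefore define the $\bp$-generator
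\begin{equation}
W=\sum_{i,j:\,J_{ij}>0}\frac{J_{ij}}{r_i-r_j}\;T^{ij}. \label{W}
\end{equation}
By (\ref{T}, \ref{flux}) it satisfies $W\bx=\bv$.

It remains to pass to pay-offs. Given a $\bp$-generator $W$ with
$W\bx=\bv$, define $\wA$ by (\ref{inv}) and put $C=A-\wA$. The
inequalities $W_{ik}\geq0$ read
\begin{equation}
\wa_{ik}\geq{\sum}_lx_l\wa_{lk}\qquad(i\neq k). \label{mut}
\end{equation}
The matrix $V_{\wA}=W$ annihilates $\bp$, and $V_C=V_A-W$ annihilates
$\bp$ and $\bx$. By (\ref{nash}), $\bp$ is a Nash equilibrium of $\wA$,
while $\bp$ and $\bx$ are Nash equilibria of $C$. Conversely, if
$A=\wA+C$ has these properties and (\ref{mut}) holds, then $V_{\wA}$ is a
$\bp$-generator and $V_{\wA}\bx=V_A\bx-V_C\bx=\bv$. This proves the main
result of Ref.~\cite{ag}.

\medskip
\noindent{\bf Theorem.} {\it Let $\bp>0$ be a Nash equilibrium of $A$,
let $\bx>0$, and let $\bv$ be given by (\ref{repl}). The following are
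equivalent.

(a) The Le Chatelier principle (\ref{LC}) holds at $\bx$.

(b) $\bv=W\bx$ for a $\bp$-generator $W$; in other words,
$V_A[\bx]=W+\Gamma$ with $\Gamma\bp=\Gamma\bx=0$.

(c) $A=\wA+C$, where $\wA$ satisfies (\ref{mut}) and has the Nash
equilibrium $\bp$, and $C$ has the Nash equilibria $\bp$ and $\bx$.}
\medskip

The game $\wA$ is mutualistic: $\wa_{ik}\geq0$ follows from (\ref{inv})
and $W_{kk}\leq0$. The generator (\ref{W}) obeys detailed balance. It
couples at most $n-1$ pairs of groups, since the two partitions together
have at most $n$ non-empty intervals.

The equivalence of (a) and (b) used nothing about $\bv$ except
$\sum_kv_k=0$. It thus applies to any dynamics on the simplex.

\subsection{Weak principle}
\label{weak}

Replacing $A$ by $-A$ reverses $\bv$ and keeps $\bp$ a Nash equilibrium.
If the $r_k$ are distinct, it also keeps the numbering. The theorem
applied to $-A$ then gives the second criterion of Ref.~\cite{ag}:

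{\it For distinct $r_k$, the weak principle fails at $\bx$ if and only if
\begin{equation}
V_A[\bx]=-W+\Gamma,\qquad \Gamma\bp=\Gamma\bx=0, \label{anti}
\end{equation}
for some $\bp$-generator $W$.}

For arbitrary $r_k$, the same argument shows that (\ref{anti}) is
equivalent to $S_m\geq0$ for all $m$ when ties are broken in the order
opposite to (\ref{ties}). Also, (\ref{anti}) implies $S_m\geq0$ in every
numbering that satisfies (\ref{order}), since the sign argument for
(\ref{suff}) did not use (\ref{ties}). So (\ref{anti}) always implies
amplification.

The converse can fail at a tie, a case not singled out in Ref.~\cite{ag}.
Take
\[
A=\begin{pmatrix}0&4&-2\\1&0&1\\1&1&0\end{pmatrix},\quad
\bp=\frac13\begin{pmatrix}1\\1\\1\end{pmatrix},\quad
\bx=\frac15\begin{pmatrix}2\\2\\1\end{pmatrix}.
\]
Here $\bp$ is asymptotically stable, with the double eigenvalue $-1/3$,
and $\bv^{\rm T}=(16,-14,-2)/125$. All $S_m$ are non-negative, so the
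perturbation is amplified. But the numbering $2,1,3$ also satisfies
(\ref{order}), and its first partial sum is negative. Hence (\ref{anti})
does not hold.

\subsection{Convex functions and finite times}
\label{convex}

Ref.~\cite{ag} also expresses the principle through
$F_f(\by)=\sum_kp_kf(y_k/p_k)$, with $f$ convex on $(0,\infty)$. The
passage between the formulations is standard; we include it for
completeness. For $f(z)=\max(z-r_m,0)$ we have
$F_f(\by)\geq\sum_{k\leq m}(y_k-r_mp_k)$, with equality at $\by=\bx$.
Therefore
\begin{equation}
F_f(\by)\leq F_f(\bx)\text{ for all }f~\Rightarrow~
\sum_{k\leq m}y_k\leq\sum_{k\leq m}x_k \label{hinge}
\end{equation}
for all $m$, in any numbering that satisfies (\ref{order}).

Take $\by=\bx+\epsilon\bv$ with small $\epsilon>0$. The right side of
(\ref{hinge}) is then (\ref{LC}). Conversely, under (b) the matrix
$\Pi=1+\epsilon W$ is stochastic and fixes $\bp$. Hence
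$y_i/p_i=\sum_k(\Pi_{ik}p_k/p_i)\,r_k$ is a convex combination of the
$r_k$. Jensen's inequality and $\sum_i\Pi_{ik}=1$ give
$F_f(\by)\leq F_f(\bx)$. So {\it (a)--(c) are also equivalent to
$F_f(\bx+\epsilon\bv)\leq F_f(\bx)$ for all convex $f$ and all small
$\epsilon>0$.}

Now let $\bx(t)>0$ solve (\ref{repl}) on $[0,{\cal T}]$. If (\ref{LC})
holds for all $t<{\cal T}$, then (\ref{flux}) gives, for smooth convex
$f$,
\[
\frac{\rm d}{{\rm d}t}F_f(\bx(t))
={\sum}_{i,j}J_{ij}\,[f'(r_j)-f'(r_i)]\leq0 .
\]
By approximation, $F_f(\bx(t))$ is non-increasing for every convex $f$.
By (\ref{hinge}), this implies
\begin{equation}
{\sum}_{k\leq m}x_k(t')\leq{\sum}_{k\leq m}x_k(t),\qquad 1\leq m\leq n,
\label{finite}
\end{equation}
whenever $t<t'$ and the numbering orders the ratios at both times.

Conversely, assume (\ref{finite}) in all such cases and fix $t<{\cal T}$.
There are finitely many numberings, so one of them orders the ratios
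along a sequence $t'\downarrow t$. It satisfies
(\ref{order}, \ref{ties}) at time $t$, and (\ref{finite}) yields
(\ref{LC}) in the limit. Thus {\it the validity of (a)--(c) for all
$0\leq t<{\cal T}$, the monotonicity of all $F_f(\bx(t))$, and
(\ref{finite}) are equivalent.}

\subsection{Local and global validity}

It is enough to test the principle on the $n$ segments
\begin{equation}
\bx=(1-s)\bp+s\be_k,\qquad -\frac{p_k}{1-p_k}<s<1. \label{line}
\end{equation}
There $\bv=sV_A[\bx]\be_k$, because $V_A[\bx]\bp=0$. Likewise
$W\bx=sW\be_k$ for every $\bp$-generator. If the principle holds at such
a point with $s\neq0$, then by (b) the $k$th column of $V_A[\bx]$ is a
column of a $\bp$-generator. Its off-diagonal entries are non-negative,
which means
\begin{equation}
a_{ik}\geq(1-s)\mu_k~~(i\neq k),\qquad \mu_k\equiv{\sum}_lp_la_{lk}.
\label{test}
\end{equation}

Consider first the linearized dynamics,
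$\bv=V_A[\bp](\bx-\bp)=V_A[\bp]\bx$. The same test, with $V_A[\bp]$ in
place of $V_A[\bx]$, gives $a_{ik}\geq\mu_k$. These inequalities are also
sufficient, since they make $V_A[\bp]$ a $\bp$-generator. This recovers
the local criterion of Ref.~\cite{ag}:

{\it The linearized dynamics obeys the principle at all $\bx$ near $\bp$
if and only if $a_{ik}\geq\mu_k$ for all $i\neq k$.}

Next let the non-linear dynamics obey the principle near $\bp$. Using
(\ref{test}) for small $s$ of both signs, we get $a_{ik}>\mu_k$ unless
$\mu_k=0$. If $\mu_k=0$, the $k$th column of $A$ is non-negative with
zero mean. It then vanishes, and the segment (\ref{line}) consists of
rest points. Conversely, the strict inequalities make $V_A[\bx]$ a
$\bp$-generator for all $\bx$ near $\bp$. Hence:

{\it If $\bp$ is an isolated rest point, in particular if it is
asymptotically stable, then (\ref{repl}) obeys the principle at all $\bx$
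near $\bp$ if and only if $a_{ik}>\mu_k$ for all $i\neq k$.}

Finally, let the principle hold at every $\bx>0$. The two ends of
(\ref{line}) give $a_{ik}\geq0$ and $a_{ik}\geq\mu_k/(1-p_k)$. The last
expression is a mean, with positive weights, of the numbers $a_{lk}$,
$l\neq k$. None of them is below this mean, so all have a common value
$\alpha_k\geq0$. Conversely, for such pay-offs
$\sum_lx_la_{lk}=(1-x_k)\alpha_k\leq\alpha_k$, so $V_A[\bx]$ is always a
$\bp$-generator. Hence, for any $n$:

{\it Eq.~(\ref{repl}) obeys the principle at all $\bx>0$ if and only if,
in each column of $A$, the off-diagonal entries are equal and
non-negative.}

\section{Conclusion}

The criterion for the Le Chatelier principle follows from two formulas.
Eq.~(\ref{suff}) gives sufficiency, and (\ref{W}) gives necessity. The
statement of the criterion and the correspondence between pay-offs and
rates are due to Allahverdyan and Galstyan \cite{ag}. We have replaced
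their appeal to Ref.~\cite{rss} by the construction (\ref{J}--\ref{W}).

The ingredients of this construction are classical. Decomposing a
majorization into transfers between two coordinates goes back to Muirhead
and to Hardy, Littlewood and P\'olya \cite{hlp,moa}. The overlaps
(\ref{J}) are the quantile coupling \cite{thorisson} of losses and gains,
known in transportation problems as the north-west corner rule. What we
add is that the convention (\ref{ties}) makes this coupling strictly
descending in $r_k$. It can then be divided by $r_i-r_j$ and read as a
generator.

The closest earlier proofs concern a finite step. Shiraishi
\cite{shiraishi} constructs the stochastic matrix of Ref.~\cite{rss} by
successive modifications of a Lorenz curve. Perry {\it et al.}
\cite{perry} connect two equally ordered, comparable states by at most
$n-1$ successive two-level thermalizations; see also Ref.~\cite{hack}.
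Lostaglio and Korzekwa \cite{lk} characterize Markovian thermal processes
by majorization along a path. A finite-step theorem, applied to $\bx$ and
$\bx+\epsilon\bv$, also leads from (a) to (b). But the recursive
constructions change the state at each stage, and must check that the
hypotheses survive the change. Eq.~(\ref{W}) has no intermediate states,
so these checks disappear. In exchange, it yields only a generator, and
we do not claim a new proof of the full theorem of Ref.~\cite{rss}.

The set of velocities in (b) was studied by Gorban, Gorban and Judge
\cite{ggj}. Gorban \cite{gorban} proved, by decomposing Markov chains
into cycles, that this cone is spanned by the transfers $\be_j-\be_i$
with $r_i>r_j$, so that generators with detailed balance suffice. This
describes the cone by its rays, while (\ref{LC}) describes it by
inequalities. His result is not used above; for $\bx>0$ it follows by
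applying (\ref{suff}) and then (\ref{W}).

When all $r_k$ are distinct, transfers between neighbors suffice: one can
take $W=-\sum_{m<n}S_m\,T^{m,m+1}/(r_m-r_{m+1})$. This expression breaks
down at ties. Ties cannot be discarded, because for $n\geq3$ they occur
at every point of the segments (\ref{line}), which decide the local and
global criteria. The matching (\ref{J}) treats all cases at once.

\end{document}
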